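# Deep Constrained Clustering with Rare Anchors: A Quadratic Annotation Barrier from Five Clusters On

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep constrained clustering (DCC) learns the cluster memberships of $N$ samples from $M$ random pairwise annotations. Assuming one anchor sample per cluster, Nguyen, Ibrahim and Fu (2023) gave an error bound that needs $M\gtrsim N^2$, and described it as pessimistic. We determine when this requirement can be removed. For unrestricted memberships, constant accuracy takes $\Theta(N\log N)$ annotations with three or four clusters, and $\Theta(N^2\log N)$ with five or more. A quadratic barrier remains even when the function class has only two elements. Hard labels escape the barrier and take $\Theta(N\log N)$ annotations for every fixed number of clusters from three on. An unknown annotator confusion, however mild, raises both costs to $\Theta(N^2\log N)$. We also obtain matching error rates for classes of bounded complexity, at every anchor frequency. Under confusion, volume maximization attains the optimal rate.

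## 1. Introduction

Constrained clustering groups data using judgments of whether two samples belong together (Wagstaff & Cardie, 2000). In its deep version, a network maps each sample to a membership vector. Inner products of these vectors are fitted to the judgments with a logistic loss (Hsu et al., 2019). The approach is attractive because few pairs seem to need annotation.

Nguyen et al. (2023) studied why this loss identifies the memberships, and proposed a volume criterion for confused annotators. Their finite-sample bound, however, asks for about as many annotations as there are pairs. Their guarantee for the volume criterion is asymptotic, and they left its sample complexity open.

**Contributions.** First, we show that the quadratic requirement is necessary exactly when the number of clusters $K$ is at least five. Comparisons between anchors and ordinary samples reveal the convex hull of $K$ vectors, whose sum and second moment are also available. This information determines four vectors but not five. With five clusters, a learner may have to wait until two rare samples are compared with each other.

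Second, we show that unknown confusion makes the cost quadratic even for hard labels, and we give a finite-sample guarantee for volume maximization. With one anchor per cluster and unrestricted memberships, the necessary and sufficient numbers of annotations have the following orders.

| Setting | Memberships | Hard labels |
|---|---|---|
| No confusion, $K=3,4$ | $N\log N$ | $N\log N$ |
| No confusion, $K\ge5$ | $N^2\log N$ | $N\log N$ |
| Unknown confusion, $K\ge3$ | $N^2\log N$ | $N^2\log N$ |

**Notation.** $\Delta$ is the probability simplex in $\mathbb R^K$, with vertices $e_k$ and center $o=\mathbf 1/K$. A matrix is *stochastic* if its columns lie in $\Delta$, and $\Pi$ denotes a permutation matrix. On $\mathbb R^N$ we use $\langle a,b\rangle_N=a^\top b/N$ and its norm $\|\cdot\|_N$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $K$ and on the confusion level $\beta$ of Section 4, unless stated otherwise.

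## 2. Background

**Problem Setting.** The true memberships are the columns of a stochastic matrix $\mathbf M^\natural\in\mathbb R^{K\times N}$. We observe $M$ independent annotations $(i_m,j_m,y_m)$, where $(i_m,j_m)$ is uniform on $[N]^2$ and

$$y_m\sim\mathsf{Bernoulli}(P^\natural_{i_mj_m}),\qquad P^\natural=(\mathbf M^\natural)^\top\mathbf M^\natural .$$

Let $\mathcal A_s$ be the set of membership matrices in which every $e_k$ occurs at least $s$ times. These columns are the *anchors*. The anchor sample condition (ASC) is $\mathbf M^\natural\in\mathcal A_1$. We write $n=N/s$ for the inverse anchor frequency.

An estimate $\widehat{\mathbf M}$ and a hard labeling $g:[N]\to[K]$ are scored by

$$\mathsf{Err}=\min_\Pi\frac1N\|\Pi\widehat{\mathbf M}-\mathbf M^\natural\|_{\rm F}^2,\qquad 
\mathsf{Reg}=\min_{\pi}\frac1N\sum_{i}\Big(\max_k\mathbf M^\natural_{ki}-\mathbf M^\natural_{\pi(g(i)),i}\Big),$$

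where $\pi$ ranges over permutations. The first is $K$ times the error used by Nguyen et al., and its square root is a pseudometric. The second is the accuracy lost relative to the Bayes classifier. Labeling each sample by its largest estimated membership gives

$$\mathsf{Reg}\le2\sqrt{\mathsf{Err}}.\tag{1}$$

The features are fixed, so we identify a function class $\mathcal F$ with the membership matrices it produces. The logistic loss $\mathsf{Loss}(P)$ is the average negative log-likelihood of the annotations. Suppose the candidate matrices $P$ can be covered, to entrywise accuracy $M^{-2}$, by at most $e^d$ probability matrices. For a failure probability $\delta$, put

$$\tau=\frac{2\,(d+2+\log(1/\delta))}{M}.$$

For a finite class one can take $d=\log|\mathcal F|$. We assume that the optimizers defining our estimators exist.

**Existing Guarantees.** Under the ASC, the leading sampling term in Theorem 3.4 of Nguyen et al. has order $N/\sqrt M$, up to logarithms and network complexity. We compare only with this term. Their bound also contains an approximation term $16\nu/\alpha$, where $\nu$ is the approximation error and $\alpha$ bounds the predicted probabilities away from zero. That term cannot vanish, because orthogonal anchors force $\nu>\alpha/2$. Our upper bounds assume that the class contains the truth, and need no $\alpha$.

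**Challenges.** For a simple class, few annotations estimate $P^\natural$ well on average. But the entries between anchors form a fraction $O(n^{-2})$ of that matrix. The question is whether the memberships can depend on those entries alone.

## 3. Anchor Samples Revisited: Rates and Thresholds

### 3.1. A Hard Instance

**Proposition 3.1.** *Let $K=5$ and $N\ge24$. There are two matrices in $\mathcal A_1$ such that, on one of them, any given estimator has $\mathsf{Err}\ge0.01$ with probability at least $\frac12-32M/N^2$.*

*Proof.* Put $u=(0,0,3,3,4)/10$, $v=(0,1,1,4,4)/10$ and $w_t=(1-t)e_1+te_5$. Take

$$\begin{aligned}
\mathbf M&=[\,e_1,\ e_5,\ e_2,\ e_3,\ e_4,\ w_{1/4},\ w_{1/4},\ w_1,\ u,\dots,u\,],\\
\mathbf M'&=[\,e_1,\ e_5,\ w_0,\ w_{3/4},\ w_{3/4},\ e_2,\ e_3,\ e_4,\ v,\dots,v\,].
\end{aligned}$$

We have $\|u\|^2=\|v\|^2=0.34$. In both matrices, the first eight columns have inner products $(0,4,0,3,3,1,1,4)/10$ with any later column. The probability matrices therefore agree outside an $8\times8$ block. So the annotation laws are within total variation $64M/N^2$.

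The error between the two matrices is at least $0.06(N-8)/N\ge0.04$. Hence no estimate has error below $0.01$ for both. ∎

Both matrices are outputs of one linear layer on the same nine-dimensional one-hot features. A designed list of $M$ pairs of distinct samples does not help either. If $56M<N(N-1)$, a random placement of the eight samples contains no listed pair with positive probability, and for such a placement the two laws coincide.

The ordinary samples need not be identical. Let $W$ be any stochastic matrix in which three rows, not all equal, lie in the relative interior of the convex hull of the others. Rotate these three coordinates slightly about $(1,1,1)$ to obtain $W'$. The Gram matrix and the hull of the rows are unchanged, so $W=D^\top W'$ and $W'=D'^\top W$ for stochastic $D,D'$. Then $[I,D',W]$ and $[D,I,W']$ have the same Gram matrix outside a $2K\times2K$ block.

### 3.2. Performance Analysis

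**What the Row Hull Determines.** Call two membership matrices *$\kappa$-close* if both of the following hold:

- The convex hulls of their rows are within Hausdorff distance $\kappa$ in $\|\cdot\|_N$.
- Their Gram matrices satisfy $\|P-P'\|_{\rm F}/N\le\kappa$.

**Lemma 3.2.** *Let $\kappa>0$, and let $\mathbf M'$ be $\kappa$-close to the true matrix $\mathbf M$.*

1. *If $K\le3$, then $\mathbf M'$ has $\mathsf{Err}\le C\kappa^2$.*
2. *If $K=4$, then $\mathbf M'$ has $\mathsf{Err}\le C\kappa$.*
3. *For every $K$, a labeling computed from $\mathbf M'$ and $\kappa$ has $\mathsf{Reg}\le C\kappa$.*

The proof is in Appendix A. The hull locates at least two rows. The sum of the rows supplies a third, and the Gram matrix supplies a fourth, at the cost of a square root. Hard labels are easier because a row inside the hull of the others is never the unique largest membership.

**Finite-Sample Rates.** Let $\psi_K(t)$ be the minimum of $1$ and

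$$\begin{cases}\min\{\sqrt t,\ nt\},&K=2,\\ nt,&K=3,\\ \min\{\sqrt{nt},\ nt+n^4t^2\},&K=4,\\ nt+n^4t^2,&K\ge5.\end{cases}$$

**Theorem 3.3 (Rates).**

1. *Let $\mathbf M^\natural\in\mathcal F\cap\mathcal A_s$, and let $\mathbf M^\star$ minimize the logistic loss over $\mathcal F\cap\mathcal A_s$. With probability at least $1-\delta$, it has $\mathsf{Err}\le C\psi_K(\tau)$, and a labeling computed from it has $\mathsf{Reg}\le C\sqrt{n\tau}$. For $K\ge5$, the bound on $\mathsf{Err}$ also holds for the minimizer over all of $\mathcal F$.*
2. *Let $n\ge8K$. For every $M$ there is a two-element class in $\mathcal A_s$ such that any estimator, on one of its elements, has $\mathsf{Err}\ge c\,\psi_K(1/M)$ with probability at least $1/3$. For $K\ge3$, the same holds with $\mathsf{Reg}\ge c\min\{1,\sqrt{n/M}\}$.*

The proof is in Appendix B. Consider the ASC and classes of bounded complexity. For $K\ge5$, the best possible replacement for $N/\sqrt M$ is $(N/\sqrt M)^4+N/M$. The error decays faster, but the onset at $M\asymp N^2$ cannot move. For $K=3,4$, the onset is at $M\asymp N$.

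For $K=4$, the restriction to $\mathcal A_s$ matters. Put $u=(\frac12,\frac12,0,0)$, $v=(\frac23,\frac16,\frac16,0)$ and $w=(3e_1+e_4)/4$. Then $[I,u,\dots,u]$ and $[w,w,e_4,e_4,v,\dots,v]$ have equal loss with probability at least $1-16M/N^2$. The plain logistic criterion thus meets the barrier one cluster earlier than necessary.

**Unrestricted Memberships.** A network that can interpolate imposes no restriction on $\mathbf M^\natural$. Let $M_{\sf Err}(\varepsilon)$ be the least $M$ for which some estimator has $\mathsf{Err}\le\varepsilon$ with probability at least $3/4$, for every $\mathbf M^\natural\in\mathcal A_1$. Define $M_{\sf Reg}(\varepsilon)$ likewise.

**Theorem 3.4 (Thresholds).** *Fix $K\ge3$ and a sufficiently small $\varepsilon>0$. As $N\to\infty$,*

$$M_{\sf Err}(\varepsilon)=\begin{cases}\Theta(N\log N),&K=3,4,\\ \Theta(N^2\log N),&K\ge5,\end{cases}\qquad M_{\sf Reg}(\varepsilon)=\Theta(N\log N),$$

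*with constants depending on $K$ and $\varepsilon$.*

The proof is in Appendix C. With five clusters, even a constant number of annotations per pair, on average, is insufficient. An anchor can behave exactly like an ordinary sample in all but a bounded number of its comparisons.

## 4. DCC with Unknown Confusion: The Cost of Noise

In the noisy model of Nguyen et al.,

$$P^\natural=(\mathbf M^\natural)^\top B^\natural\,\mathbf M^\natural,\qquad B^\natural=A^\top A,$$

where $A$ is an unknown stochastic confusion matrix. Fix $\beta\in(0,\frac12)$. Call $A$ *admissible* if all its diagonal entries are at least $1-\beta$. Guarantees must now hold for every admissible $A$.

**Volume Maximization with a Tolerance.** Let $\mathcal B\subseteq[0,1]^{K\times K}$ contain $B^\natural$, and compute $\tau$ for the candidates $\mathcal F\times\mathcal B$. Among candidates whose loss is within $\tau$ of the infimum, choose one maximizing $\det(\mathbf M\mathbf M^\top)$. With zero tolerance, this is the criterion of Nguyen et al.

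**Theorem 4.1 (Noisy Case).** *Let $K\ge2$.*

1. *If $\mathbf M^\natural\in\mathcal F\cap\mathcal A_s$ and $A$ is admissible, this estimator has $\mathsf{Err}\le Cn^2\tau$ with probability at least $1-\delta$.*
2. *Let $n\ge8K$. For every $M$ there are two admissible models with memberships in $\mathcal A_s$ such that any estimator, on one of them, has $\mathsf{Err}\ge c\min\{1,n^2/M\}$ with probability at least $1/3$. For $K\ge3$, the same holds with $\mathsf{Reg}\ge c\min\{1,n/\sqrt M\}$.*
3. *For fixed, sufficiently small $\varepsilon>0$, we have $M_{\sf Err}(\varepsilon)=\Theta(N^2\log N)$. For $K\ge3$, also $M_{\sf Reg}(\varepsilon)=\Theta(N^2\log N)$. The constants may depend on $\varepsilon$.*

The proof is in Appendix D. By (1), parts 1 and 2 match for both scores when the number of candidates is bounded. Searching over the whole box $[0,1]^{K\times K}$ adds only $O(\log M)$ to $d$.

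The annotator in our lower bounds errs on a single class. The ASC implies the sufficiently scattered condition (SSC), so these bounds also limit every finite-sample version of Theorem 4.1 of Nguyen et al. Confusion costs nothing in their limit, yet it can multiply the annotation budget by $N$.

## 5. Related Work

The annotation model is closely related to the mixed-membership blockmodel (Airoldi et al., 2008). Jin and Ke (2017) proved a sharp membership lower bound for that model when a constant fraction of the nodes is pure. Spectral guarantees such as those of Mao et al. (2017) rely on well-spread memberships, which excludes our quadratic examples.

The closest lower bound is due to Noskov and Panov (2023). They estimate the connectivity matrix with $N^a$ pure nodes per community and obtain a rate depending on $a$. Their hard instances also combine few pure nodes with many mixed ones, and our term $n/M$ is the analogue of their effect. To our knowledge, the quadratic regime, its onset at five clusters, and the separation between memberships and hard labels are new.

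Zhang et al. (2020) observed the rotational ambiguity of similarity labels. Bao et al. (2020) showed that such labels elicit a binary decision boundary. Huleihel et al. (2019) studied adaptive queries for discrete overlapping clusters. Barbarino et al. (2025) proved robustness of minimum-volume factorization under columnwise bounded noise.

Our statistical tools are standard: two-point and mixture lower bounds (Tsybakov, 2009), and Hellinger bounds for likelihood estimators (Wong & Shen, 1995). The anchor-block step in Appendix B refines that of Nguyen et al. The determinant step in Appendix D adapts the usual volume argument (Fu et al., 2015). The triples $(0,3,3)$ and $(1,1,4)$ are a classical Prouhet–Tarry–Escott pair.

## 6. Conclusion

Under the anchor condition alone, the quadratic annotation requirement of DCC can be removed for at most four clusters, and for hard labels. It cannot be removed for memberships in five or more clusters, or under unknown confusion. Subquadratic guarantees in those settings need a further assumption, such as more frequent anchors.

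**Limitations.** We keep $K$ fixed and do not claim efficient algorithms. The lower bounds are worst-case, and in the quadratic instances the ordinary samples span a proper subspace. We do not determine the optimal dependence on $d$, treat adaptive queries, or prove upper bounds under the SSC alone.

## References

- Airoldi, Blei, Fienberg, Xing (2008). Mixed membership stochastic blockmodels. *JMLR*.
- Bao, Shimada, Xu, Sato, Sugiyama (2020). Pairwise supervision can provably elicit a decision boundary. arXiv:2006.06207.
- Barbarino, Gillis, Saha (2025). Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.
- Fu, Ma, Huang, Sidiropoulos (2015). Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. *IEEE Trans. Signal Process.*
- Hsu, Lv, Schlosser, Odom, Kira (2019). Multi-class classification without multi-class labels. *ICLR*.
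- Huleihel, Mazumdar, Médard, Pal (2019). Same-cluster querying for overlapping clusters. arXiv:1910.12490.
- Jin, Ke (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.
- Mao, Sarkar, Chakrabarti (2017). Estimating mixed memberships with sharp eigenvector deviations. arXiv:1709.00407.
- Nguyen, Ibrahim, Fu (2023). Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach. *ICML*.
- Noskov, Panov (2023). Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wagstaff, Cardie (2000). Clustering with instance-level constraints. *ICML*.
- Wong, Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*
- Zhang, Charoenphakdee, Wu, Sugiyama (2020). Learning from aggregate observations. arXiv:2004.06316.

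## A. Proof of Lemma 3.2

Both scores are bounded, so assume $\kappa\le1$. Let $r_k$ and $r'_k$ be the rows of $\mathbf M$ and $\mathbf M'$. They have $\|\cdot\|_N$-norm at most one, and

$$\sum_kr_k=\sum_kr'_k=\mathbf 1,\qquad P=\sum_kr_kr_k^\top .$$

**Matching two rows.** All the rows lie in a space of dimension at most $2K$. That space contains a $\|\cdot\|_N$-unit vector $\xi$ with

$$|\langle\xi,r_k-r_l\rangle_N|\ge c\|r_k-r_l\|_N\quad\text{for all }k,l.$$

Indeed, for small $c$, a uniformly random unit vector violates each of these fewer than $K^2$ conditions with probability at most $K^{-2}$.

Relabel each list so that its first row maximizes $\langle\xi,\cdot\rangle_N$ and its second minimizes it. Every convex combination $z=\sum_k\lambda_kr_k$ satisfies

$$\|z-r_1\|_N\le\sum_k\lambda_k\|r_k-r_1\|_N\le c^{-1}\langle\xi,r_1-z\rangle_N .$$

Choose such a $z$ within $\kappa$ of $r'_1$. The Hausdorff bound gives $\langle\xi,r'_1\rangle_N\ge\langle\xi,r_1\rangle_N-\kappa$, so the right side is at most $2\kappa/c$. Thus $\|r_1-r'_1\|_N\le C\kappa$. Using $-\xi$ gives the same bound for the second rows. For $K=3$, the sum then matches the third rows. This proves part 1.

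**Four rows.** For vectors with $b^\top b'\ge0$, we have

$$\|b-b'\|_N^2\le\frac{\sqrt2}{N}\|bb^\top-b'b'^\top\|_{\rm F}.\tag{2}$$

To see this, put $x=b-b'$ and $z=b+b'$, so that $\|z\|\ge\|x\|$. The matrix in (2) is $(xz^\top+zx^\top)/2$, whose squared Frobenius norm is at least $\|x\|^2\|z\|^2/2$.

Let $a=r_3+r_4$ and $b=r_3-r_4$, and define $a',b'$ likewise. Swap $r_3'$ and $r_4'$ if needed, so that $b^\top b'\ge0$. The sum of the rows gives $\|a-a'\|_N\le C\kappa$. Since

$$P=r_1r_1^\top+r_2r_2^\top+\tfrac12(aa^\top+bb^\top),$$

we get $\|bb^\top-b'b'^\top\|_{\rm F}/N\le C\kappa$. Now (2) proves part 2.

**Hard labels.** For a partition $\mathcal G$ of $[N]$ into at most $K$ cells, define

$$V(\mathcal G)=\sum_{G\in\mathcal G}\max_k\langle r_k,\mathbf 1_G\rangle_N,$$

and define $V'$ from the $r'_k$. Each summand depends only on the row hull, so $|V-V'|\le K\kappa$. The maximum of $V$ is the Bayes accuracy $N^{-1}\sum_i\max_k\mathbf M_{ki}$.

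Choose $\widehat{\mathcal G}$ to maximize $V'(\mathcal G)-3K\kappa|\mathcal G|$, and give its cells distinct labels. Suppose two of its cells shared a maximizing index in $V$. Merging them would preserve $V$, lower $V'$ by at most $2K\kappa$, and save $3K\kappa$ in penalty. This contradicts optimality.

The maximizing indices are therefore distinct and extend to a permutation. Hence

$$\mathsf{Reg}=\max V-V(\widehat{\mathcal G})\le(2K+3K^2)\kappa.\qquad∎$$

## B. Proof of Theorem 3.3

### B.1. Supporting Lemmas

Put $h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$, and let $H^2(P,P')$ be its average over the $N^2$ entries. We use the elementary bounds

$$(p-q)^2\le h^2(p,q)\le\min\Big\{2|p-q|,\ \frac{(p-q)^2}{p(1-p)}\Big\},\qquad h^2(0,q)\ge q.\tag{3}$$

Two annotation laws are within total variation $\sqrt{MH^2}$. So if $H^2\le1/(9M)$ and no output is accurate for both models, any estimator fails on one of them with probability at least $1/3$.

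**Lemma B.1.** *Suppose $P^\natural$ is a candidate. With probability at least $1-\delta$, its loss is within $\tau$ of the infimum, and every candidate $P$ with that property has $H^2(P^\natural,P)\le5\tau$.*

*Proof.* Let $\bar P$ belong to the cover, and put $\bar H=H(P^\natural,\bar P)$. Write $\bar p_m$ and $p^\natural_m$ for the probabilities assigned to the observed $y_m$. Set

$$Z=\prod_m\sqrt{(\bar p_m+M^{-2})/p^\natural_m}.$$

Then $\mathbb EZ\le(1-\bar H^2/2+2/M)^M\le e^{2-M\bar H^2/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\log Z\le M(\tau-\bar H^2)/2$ throughout the cover. For any $P$ covered by $\bar P$, this yields

$$\mathsf{Loss}(P^\natural)-\mathsf{Loss}(P)\le\tau-\bar H^2 .$$

The first claim follows. If $P$ is within $\tau$ of the infimum, then $\bar H^2\le2\tau$. The triangle inequality and (3) give $H^2(P^\natural,P)\le4\tau+4M^{-2}\le5\tau$. ∎

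Say that a sample *prefers* a cluster by $\theta$ if that membership exceeds all its others by at least $\theta$.

**Lemma B.2.** *Consider two disjoint groups of at least $cN$ samples each. Suppose that under $\mathbf M$ they prefer clusters 1 and 2, respectively, by $\theta$. Suppose that under $\mathbf M'$ they all prefer one common cluster by $\theta$. Then every labeling has $\mathsf{Reg}\ge c'\theta$ under one of the matrices, and every estimate has $\mathsf{Err}\ge c'\theta^2$ under one of them, where $c'>0$ depends only on $c$.*

*Proof.* Trim the groups to a common size $L\ge cN$. If $\mathsf{Reg}<\theta L/(4N)$ under $\mathbf M'$, then one label is given to more than $3L/4$ samples in each group. Under $\mathbf M$, that label is wrong for at least one group, so $\mathsf{Reg}\ge3\theta L/(4N)$. The claim for $\mathsf{Err}$ follows from (1). ∎

### B.2. Upper Bounds

Write $\mathbf M$ for the truth and $\mathbf M'$ for the estimate. By Lemma B.1, we may assume $H^2=H^2(P,P')\le5\tau$. Let $p_i$ and $p'_i$ be the rows of $P$ and $P'$. Let $S_k$ index $s$ anchors of cluster $k$ in $\mathbf M$.

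**Using the row hull.** Each $p'_i$ lies in the row hull of $\mathbf M'$, and $p_i=r_k$ for $i\in S_k$. By (3),

$$\frac1s\sum_k\sum_{i\in S_k}\|p_i-p'_i\|_N^2\le\frac{\|P-P'\|_{\rm F}^2}{Ns}\le nH^2.\tag{4}$$

So each $r_k$ is within $\sqrt nH$ of the row hull of $\mathbf M'$. If $\mathbf M'\in\mathcal A_s$, the roles can be exchanged, and the two matrices are $\sqrt{5n\tau}$-close. Lemma 3.2 then gives the bound on $\mathsf{Reg}$. It also gives $\mathsf{Err}\le Cn\tau$ for $K\le3$ and $\mathsf{Err}\le C\sqrt{n\tau}$ for $K=4$.

For $K=2$, we have $P=(\mathbf 1\mathbf 1^\top+bb^\top)/2$ with $b=r_1-r_2$. Hence (2) also gives $\mathsf{Err}\le C\sqrt\tau$.

**Using the anchor block.** It remains to prove $\mathsf{Err}\le C(nH^2+n^4H^4)$ for any stochastic $\mathbf M'$. Put $\gamma=n^2H^2$. We may assume $\gamma<K^{-2}$, since otherwise the claim is trivial.

Let $U$ be the stochastic matrix whose column $u_k$ averages the columns of $\mathbf M'$ over $S_k$. For $k\ne l$, the matrix $P$ vanishes on $S_k\times S_l$. The last inequality in (3) therefore gives $u_k^\top u_l\le\gamma$.

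Choose a coordinate $\pi(k)$ at which $u_k$ is at least $1/K$. Every other $u_l$ is at most $K\gamma<1/K$ there. So $\pi$ is a permutation, and $\|U-\Pi\|_{\rm F}\le C\gamma$ for the corresponding $\Pi$.

Row $k$ of $U^\top\mathbf M'-\mathbf M$ is the average of $p'_i-p_i$ over $S_k$. By (4), $\|U^\top\mathbf M'-\mathbf M\|_{\rm F}^2/N\le nH^2$. Replacing $U$ by $\Pi$ proves the claim.

### B.3. Lower Bounds

**Two clusters.** Use $s$ common anchors per cluster. Give the other samples membership $(\frac12,\frac12)$ in one model and $(\frac12+\theta,\frac12-\theta)$ in the other. The error between the models is at least $c\theta^2$, and $H^2\le C(\theta^4+\theta^2/n)$. Take $\theta^2=c\min\{M^{-1/2},n/M\}$.

**A rotation, for $K\ge3$.** Define

$$m(\phi)=o+\frac1{2K}\big(\cos\phi,\ \cos(\phi-\tfrac{2\pi}3),\ \cos(\phi+\tfrac{2\pi}3),\ 0,\dots,0\big).\tag{5}$$

Its entries lie in $[\frac1{2K},\frac12]$, and $m(\phi)^\top m(\phi')$ depends only on $\phi-\phi'$.

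Use $s$ common anchors per cluster, and split the other samples into two nearly equal groups. In model $\pm$, give these groups memberships $m(\pm\theta)$ and $m(\frac\pi3\pm\theta)$, where $0<\theta\le\frac\pi6$. In model $+$ the groups prefer clusters 1 and 2. In model $-$ both prefer cluster 1. All margins are at least $c\theta$.

Only pairs with exactly one anchor change probability, so (3) gives $H^2\le C\theta^2/n$. Take $\theta=c\min\{1,\sqrt{n/M}\}$ and apply Lemma B.2. This proves the bound on $\mathsf{Reg}$, and also

$$\mathsf{Err}\ge c\min\{1,n/M\}.\tag{6}$$

**Decoy anchors, for $K\ge4$.** Let $\theta$ be small, and choose $u,v\in\Delta$ as follows.

- For $K=4$, let $u=o+(-a,0,0,a)$ and $v=o+(-a',\theta,-\theta,a')$, where $a=\frac18$ and $a'=\sqrt{a^2-\theta^2}$.
- For $K\ge5$, let $u_k$ be proportional to $K+k$. Obtain $v$ by rotating coordinates $2,3,4$ through the angle $\theta$ about $(1,1,1)$.

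In both cases $\|u\|=\|v\|$, all entries lie in $[c,1-c]$, and

$$c\theta\le\min_\Pi\|\Pi u-v\|\le\|u-v\|\le C\theta .$$

In each vector, every middle coordinate is at least $c$ above the first and at least $c$ below the last.

For $1<k<K$, moving $O(\theta)$ mass from $e_k$ to $e_1$ or $e_K$ therefore gives $a_k,b_k\in\Delta$ with $a_k^\top v=u_k$ and $b_k^\top u=v_k$. For $k\in\{1,K\}$, set $a_k=b_k=e_k$. Define two matrices in $\mathcal A_s$:

- $\mathbf M$ has $s$ copies of $[e_1,\dots,e_K,b_1,\dots,b_K]$, followed by copies of $u$.
- $\mathbf M'$ has $s$ copies of $[a_1,\dots,a_K,e_1,\dots,e_K]$, followed by copies of $v$.

The error between them is at least $c\theta^2$. Pairs of later samples have equal probabilities in the two models. Pairs with exactly one of the first $2Ks$ samples differ by at most $\zeta=\max_{k\in\{1,K\}}|u_k-v_k|$, and their probabilities lie in $[c,1-c]$. Pairs among the first $2Ks$ samples differ by $O(\theta)$. By (3),

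$$H^2\le C\big(\zeta^2/n+\theta/n^2\big).$$

For $K\ge5$ we have $\zeta=0$, and we take $\theta=c\min\{1,n^2/M\}$. For $K=4$ we have $\zeta=O(\theta^2)$, and we take $\theta=c\min\{1,n^2/M,(n/M)^{1/4}\}$. In either case, the larger of $c\theta^2$ and the bound (6) is at least a constant times $\psi_K(1/M)$. ∎

## C. Proof of Theorem 3.4

### C.1. Upper Bounds

The $O(N^2\log N)$ bound is proved for the larger noisy model in Appendix D.1. For the near-linear bounds, fix $\eta\in(0,1)$, let $N$ be large, and use two batches of $M=\lceil\eta^{-2}N\log N\rceil$ annotations.

On the first batch, minimize the loss over all membership matrices. Call the result $\widetilde{\mathbf M}$, with rows $\tilde r_l$ and Gram matrix $\widetilde P$. A grid gives $d\le CN\log N$. By Lemma B.1, with probability at least $0.9$, the truth satisfies

$$\|P-\widetilde P\|_{\rm F}/N\le C\eta.\tag{7}$$

On the second batch, compute

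$$\hat a_{il}=\frac NM\sum_m\mathbb 1\{i_m=i\}\,y_m\,\widetilde{\mathbf M}_{l,j_m}.$$

Given the first batch, its mean is $\langle p_i,\tilde r_l\rangle_N$. The summands are independent, lie in $[0,1]$, and have second moment at most $1/N$. By Bernstein's inequality and a union bound, with probability at least $0.9$, the truth satisfies

$$\max_{i,l}|\langle p_i,\tilde r_l\rangle_N-\hat a_{il}|\le C\eta.\tag{8}$$

Output any $\mathbf M'\in\mathcal A_1$ whose Gram matrix satisfies (7) and (8). On the two events above, one exists.

Fix $i$ and put $x=p_i-p'_i$. By (7) and (8),

$$\sum_k\langle x,r_k\rangle_N^2=\frac{x^\top Px}{N^2}\le\sum_l\langle x,\tilde r_l\rangle_N^2+C\eta\|x\|_N^2\le C\big(\eta^2+\eta\|x\|_N^2\big).$$

The same bound holds for the $r'_k$. Since $p_i$ and $p'_i$ lie in the respective row hulls,

$$\|x\|_N^4=\langle x,p_i-p_i'\rangle_N^2\le C\big(\eta^2+\eta\|x\|_N^2\big).$$

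Hence $\|x\|_N^2\le C\eta$. Applying this at the anchors of each matrix shows that the matrices are $C\sqrt\eta$-close. Lemma 3.2 finishes the proof once $\eta$ is small in terms of $\varepsilon$.

### C.2. Lower Bounds

**Lemma C.1.** *Let $S$ be a random tuple of at most $K$ distinct indices, with $\Pr(i\in S)\le C/N$ for all $i$. Let $T$ be a fixed set of at most $K$ indices, always disjoint from $S$. Let $P^S$ and $P^0$ be probability matrices, with $P^0\in[c,1-c]$ on the support of $D^S=P^S-P^0$. The mixture of the annotation laws of $P^S$ is within total variation $o(1)$ of the law of $P^0$ in each of these cases, for a small constant $c'>0$:*

*(a) $D^S$ is supported on the rows and columns in $S$, and $M\le c'N\log N$.*

*(b) $D^S$ is supported on $(S\times S)\cup(S\times T)\cup(T\times S)$, and $M\le c'N^2\log N$.*

*Proof.* Let $S'$ be an independent copy of $S$, and let $J$ be the intersection of the supports of $D^S$ and $D^{S'}$. Expanding the squared likelihood ratio gives

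$$1+\chi^2=\mathbb E\Big(1+\frac1{N^2}\sum_{(i,j)\in J}\frac{D^S_{ij}D^{S'}_{ij}}{P^0_{ij}(1-P^0_{ij})}\Big)^M\le\mathbb E\,e^{CM|J|/N^2}.$$

The tuples intersect with probability at most $C/N$.

In case (a), $|J|\le2K^2$ when they are disjoint, and $|J|\le2KN$ always. So $1+\chi^2\le e^{CM/N^2}+\frac CNe^{CM/N}$.

In case (b), $J$ is empty when they are disjoint, and $|J|\le3K^2$ always. So $\chi^2\le\frac CNe^{CM/N^2}$.

In both cases $\chi^2\to0$. ∎

We apply the lemma to two priors on $\mathcal A_1$ with the same $P^0$. In each application, no output is $\varepsilon$-accurate both for a matrix from the first prior and for one from the second. An estimator with success probability $3/4$ would force total variation at least $1/2$ between the mixtures, contradicting the lemma.

**The bound $N\log N$.** Split all the samples into the two groups following (5), with $\theta=\pi/6$. Both signs give the same Gram matrix $P^0$. For either sign, overwrite $K$ uniformly random distinct columns by $e_1,\dots,e_K$. Lemma C.1(a) applies. Lemma B.2, used on the columns overwritten in neither matrix, gives constant separation in both scores.

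**The bound $N^2\log N$ for $K\ge5$.** Put $b=1/(4K)$ and $a=\sqrt{(1-6b^2)/2}$. The vectors

$$z^\pm=(a,\,-a,\,\pm2b,\,\mp b,\,\mp b,\,0,\dots,0)$$

have norm one and sum zero. Place one anchor for each cluster $k\notin\{3,4,5\}$ on a fixed set $T$. Split the other samples nearly evenly among four types $t\in\{\pm b,\pm2b\}$. In model $\pm$, give type $t$ the membership $o+tz^\pm\in\Delta$.

Types $t$ and $t'$ have inner product $1/K+tt'$. Type $t$ and the anchor $e_k$ in $T$ have inner product $1/K+tz^\pm_k$. These values lie in $[\frac1{2K},\frac3{2K}]$ and do not depend on the sign. So both models have the same Gram matrix $P^0$.

For $k=3,4,5$, overwrite a uniformly random sample of type $t=z_k^\pm$ by $e_k$, using distinct samples. The result lies in $\mathcal A_1$. The new anchor has inner product $1/K+t'z_k^\pm$ with type $t'$, exactly as the overwritten sample did. Thus Lemma C.1(b) applies.

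Finally, $z^+$ has an entry equal to $2b$ and $z^-$ has none. On every column outside $T$ that is overwritten in neither matrix, the squared discrepancy under any permutation is at least $b^2\min_\Pi\|\Pi z^+-z^-\|^2\ge c$. This gives constant separation in $\mathsf{Err}$. ∎

## D. Proof of Theorem 4.1

### D.1. Upper Bounds

**Lemma D.1.** *Let $P=\mathbf M^\top B\mathbf M$, where $\mathbf M\in\mathcal A_s$ and $B=A^\top A$ with $A$ admissible. Let $P'=\mathbf M'^\top B'\mathbf M'$, where $\mathbf M'$ is stochastic and $B'\in[0,1]^{K\times K}$. Then $\mathbf M'$ has $\mathsf{Err}\le C\gamma^2$ in each of these cases:*

*(a) $\|P-P'\|_{\rm F}\le s\gamma$ and $\det(\mathbf M'\mathbf M'^\top)\ge\det(\mathbf M\mathbf M^\top)$.*

*(b) $\max_{i,j}|P_{ij}-P'_{ij}|\le\gamma$ and $\mathbf M'\in\mathcal A_1$.*

*Proof.* We may assume that $\gamma$ is small. Define $U$ as in Appendix B.2. Averaging over the anchors of $\mathbf M$ gives

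$$U^\top B'U=B+O(\gamma),\qquad U^\top B'\mathbf M'=B\mathbf M+E .$$

In case (a), Jensen's inequality gives $\|E\|_{\rm F}\le\sqrt s\,\gamma$. In case (b), every entry of $E$ is at most $\gamma$ in absolute value. In both cases $\|E\|_{\rm F}\le C\sqrt N\gamma$.

Since $\|A-I\|_{1\to1}\le2\beta<1$, the matrix $B$ has a bounded inverse. So does $U^\top B'U$, and hence $(U^\top B')^{-1}=U(U^\top B'U)^{-1}$ is bounded. Setting $Q=(U^\top B')^{-1}B$, we obtain

$$Q=U+O(\gamma),\qquad\mathbf M'=Q\,(\mathbf M+B^{-1}E).\tag{9}$$

We claim that $|\det Q|\ge1-C\gamma$.

In case (a), the anchors give $\sigma_{\min}(\mathbf M)\ge\sqrt s$. By Weyl's inequality, adding $B^{-1}E$ multiplies each singular value by at most $1+C\gamma$. Thus

$$\det(\mathbf M'\mathbf M'^\top)\le(1+C\gamma)(\det Q)^2\det(\mathbf M\mathbf M^\top),$$

which proves the claim.

In case (b), restrict (9) to $K$ anchors of $\mathbf M'$, one per cluster. This gives $I=Q(U'+O(\gamma))$ with $U'$ stochastic. The claim follows from $|\det U'|\le1$.

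Consequently $|\det U|\ge1-C\gamma$. By Hadamard's inequality, every column of $U$ has norm at least $1-C\gamma$. The largest entry of a probability vector is at least its squared norm. So $U$ is within $O(\gamma)$ of a stochastic zero-one matrix with nonzero determinant, which is a permutation matrix $\Pi$. Now (9) gives $\|\mathbf M'-\Pi\mathbf M\|_{\rm F}\le C\sqrt N\gamma$. ∎

For part 1, work on the event of Lemma B.1. The truth is within the tolerance, so the selected matrix has at least its volume. Also $\|P-P'\|_{\rm F}\le N\sqrt{5\tau}$. Apply case (a) with $\gamma=n\sqrt{5\tau}$.

For the upper bounds in part 3, fix $\eta\in(0,1)$ and take $M\ge C\eta^{-2}N^2\log N$. By Chernoff's and Hoeffding's inequalities, with probability at least $3/4$ every entry of $P^\natural$ is within $\eta$ of its empirical mean. Output any admissible model with memberships in $\mathcal A_1$ that has this property. Case (b) gives $\mathsf{Err}\le C\eta^2$, and (1) handles $\mathsf{Reg}$.

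### D.2. Lower Bounds

Put $\rho=\beta/(2K)$, let $0<\theta\le\rho/2$, and let $\mu\in\{\rho-\theta,\rho+\theta\}$. Define

$$\lambda=\frac{K\mu}{1+(K-1)\mu},\qquad A_\mu=I-\lambda\,(e_K-o)\,e_K^\top .$$

Since $\rho/2\le\lambda\le\beta$, the matrix $A_\mu$ is admissible.

Split the non-anchor samples nearly evenly among the types $q\in\{o,\ o\pm\rho(e_1-e_2)\}$. For $K=2$, use only $q=o$. Every type has $q_K=1/K$. Give type $q$ the membership

$$m_\mu(q)=q+\mu(e_K-o)\in\Delta .$$

Its last coordinate is $\mu/\lambda$, so $A_\mu m_\mu(q)=q$. Also $A_\mu e_k=e_k$ for $k<K$, and $(A_\mu e_K)^\top q=1/K$. The only probabilities that depend on $\mu$ are therefore between anchors:

$$(A_\mu e_K)^\top e_k=\frac\lambda K\quad(k<K),\qquad\|A_\mu e_K\|^2=\frac1K+(1-\lambda)^2\Big(1-\frac1K\Big).$$

They lie in $[c,1-c]$ and differ by $O(\theta)$ between the two models.

**Separation.** For $K=2$, the error between the models is at least $c\theta^2$. For $K\ge3$, the two noncentral types have memberships

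$$(1-\mu)\,o+(\pm\rho,\mp\rho,0,\dots,0,\mu).$$

When $\mu=\rho-\theta$, they prefer clusters 1 and 2 by $\theta$. When $\mu=\rho+\theta$, both prefer cluster $K$ by $\theta$. So Lemma B.2 applies.

**Part 2.** Use $s$ common anchors per cluster. By (3), $H^2\le C\theta^2/n^2$. Taking $\theta=c\min\{1,n/\sqrt M\}$ proves both bounds.

**Part 3.** Take $\theta=\rho/2$, and at first place anchors only for clusters $1,\dots,K-1$, on a fixed set $T$. The probability matrix $P^0$ then does not depend on $\mu$.

Overwrite a uniformly random sample of type $o$ by $e_K$. Its probabilities with the remaining non-anchor samples stay equal to $1/K$, and $P^0=1/K$ on all entries that change. Lemma C.1(b) applies. Since the separation is constant, $c'N^2\log N$ annotations do not suffice. ∎
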